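\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\renewcommand{\labelenumi}{(\roman{enumi})}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\eps{\varepsilon}
\def\clA{\mathcal{A}}
\def\TS{\pi^{\mathrm{TS}}}
\def\NDS{\pi^{\mathrm{NDS}}}
\def\Regret{\mathrm{Regret}}

\begin{document}

\title{A Bit Shorter \\ The Shannon Information Ratio via Rolle's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information ratio compares what a bandit algorithm loses in one step with what it learns. Devraj, Van Roy and Xu proved that, when learning is measured by Shannon entropy, a standard $K$-armed problem forces this ratio to be at least $K/20$ for every policy. We give a proof of a few lines that uses only Bayes' rule and Rolle's theorem. It replaces their estimates with one identity, which covers a larger range of parameters and gives the sharp constant. We also obtain short proofs of their strengthened lower bound and of their bounds for Thompson sampling.
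\end{abstract}

\section{Introduction}

We consider a Bayesian bandit with $K$ Bernoulli arms. One arm, chosen uniformly at random, has mean $p+\eps$, and the others have mean $p$. An agent pays for information about the best arm by incurring regret. The \emph{information ratio}, which is squared expected regret divided by information gain, expresses this price.

With Shannon entropy as the measure of information, Thompson sampling and information-directed sampling (IDS) keep the ratio at or below $K/2$. This yields a regret bound of $\sqrt{KT\log(K)/2}$ over $T$ steps \cite{rusvan16,rusvan18}. An analysis based on Tsallis entropy gives $\sqrt{2KT}$ instead \cite{latsze19}. The main theorem of Devraj, Van Roy and Xu \cite[Theorem~4.1]{dvx21} shows that a better uniform bound on the Shannon ratio cannot remove the logarithm: on the problem above, every policy can be forced to have ratio at least $K/20$.

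Their proof expands the information gain into eight logarithmic terms, bounds these by four Taylor inequalities, and controls the errors through seven conditions on $\eps$. The expansion can be avoided. The information gain is the height of the binary entropy function above one of its chords, and such a height is given exactly by a second derivative. This observation leads to the following results.
\begin{enumerate}
\item At time $0$, the ratio of every policy \emph{equals} $2\xi(1-\xi)(K-1)$ for some $\xi\in(p,p+\eps)$. The bound $K/20$ follows at once.
\item The strengthened bound of \cite{dvx21}, which allows a slack term and a failure probability, follows from one further inequality.
\item We give a self-contained proof of the bounds of \cite{dvx21} for Thompson sampling on this problem, and extend them to Shannon-IDS.
\end{enumerate}
The proof of (i) does not depend on (ii) or (iii).

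\subsection*{Literature Review}

The information ratio and IDS are due to Russo and Van Roy \cite{rusvan16,rusvan18}. The bandit studied here is the usual hard instance for regret lower bounds \cite{auer02}. The idea of evaluating the ratio on it at time $0$, when all arms look alike, belongs to \cite{dvx21}, and we know of no other proof of their theorem in the literature. Lower bounds on related ratios for Gaussian models appear in \cite[Section~9]{foster21}. The growth of mutual information over time is studied in \cite{guhanqian25}.

The closest technique we know is that of Gouverneur et al.\ \cite[Section~5.1]{gouv24}. They write the information in a Bernoulli reward as a difference of entropies and use a Taylor expansion to bound it from below by a variance. The theorem of \cite{dvx21} needs a bound from above. We obtain both directions from the classical remainder formula for linear interpolation, whose textbook proof by Rolle's theorem we include.

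Concerning (iii), Feldman \cite{feldman62} proved that greedy play is optimal for two arms with known distributions in unknown order, and Rodman \cite{rodman78} extended this to many arms. Regret bounds independent of the horizon, for versions of Thompson sampling with a known best mean and gap, were given in \cite{bubliu13}. Martingales built from the posterior were applied to Thompson sampling in \cite{liuli16}. Our argument takes the square root of a likelihood ratio, a classical device in hypothesis testing \cite{kailath67} that is also close in spirit to the potential of \cite{latsze19}.

\section{Problem Formulation}

All results concern the following problem, which is Example~4.1 of \cite{dvx21}. Logarithms are natural.

\begin{example}\label{ex}
Let $K\ge2$, $p\in(0,1)$ and $\eps\in(0,1-p)$. The optimal action $A_*$ is uniform on $\clA=\{1,\dots,K\}$. Given $A_*$, the reward vectors $R_1,R_2,\dots$ are i.i.d. The component $R_{t,a}$ is Bernoulli, with mean $R_*=p+\eps$ if $a=A_*$ and mean $p$ otherwise.
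\end{example}

\subsection{Policies and Regret}

At time $t\ge0$ the agent has a history $H_t$ of past actions and rewards, with $H_0$ empty. A policy $\pi$ maps $H_t$ to a distribution on $\clA$, which we also write as $\pi$. The agent draws $A_t$ from it using independent randomness and observes $R_{t+1,A_t}$. Its Bayesian regret is
\[
\Regret(T,\pi)=\E\Big[\sum_{t=0}^{T-1}(R_*-R_{t+1,A_t})\Big].
\]
We use $\Pr_t$ and $\E_t$ for conditioning on $H_t$, and put $q_t(a)=\Pr_t(A_*=a)$. Both reward values are possible whatever $A_*$ is, so $0<q_t(a)<1$.

\subsection{The Shannon Information Ratio}

The expected regret and the information gain of action $a$ are
\[
\Delta_t(a)=\E_t[R_*-R_{t+1,a}],\qquad
g_t(a)=\E_t\Big[D_{\mathrm{KL}}\big(\Pr_t(A_*\in\cdot\mid R_{t+1,a})\,\big\|\,q_t\big)\Big].
\]
Let $\Delta_t(\pi)$ and $g_t(\pi)$ be their averages over $a\sim\pi$. The information ratio is
\[
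\Gamma_t(\pi)=\frac{\Delta_t(\pi)^2}{g_t(\pi)}.
\]
This is the quantity $\Gamma_t^F(\pi)$ of \cite{dvx21}, with $F$ the negentropy potential. Thompson sampling uses $\TS=q_t$. Shannon-IDS uses a minimizer $\NDS$ of $\Gamma_t$.

\section{The Lower Bound}

Our main result evaluates the ratio at the first step.

\begin{theorem}\label{t:main}
In Example~\ref{ex}, there is $\xi\in(p,p+\eps)$ such that every policy $\pi$ satisfies
\begin{equation}\label{e:exact}
\Gamma_0(\pi)=2\,\xi(1-\xi)\,(K-1).
\end{equation}
Consequently, if $\eps\le\frac45(1-p)$, then
\begin{equation}\label{e:lower}
\Gamma_0(\pi)\ge\tfrac25\,p(1-p)(K-1).
\end{equation}
In particular, $\Gamma_0(\pi)\ge K/20$ for $p=1/2$, all $\eps\in(0,2/5]$ and all $K\ge2$.
\end{theorem}

The proof is in Appendix~\ref{s:main}. The last assertion is Theorem~4.1 of \cite{dvx21}, with $t=0$, $p=1/2$ and threshold $\eps^*=2/5$. Inequality \eqref{e:lower} is the general bound of their Proposition~B.1. One of their seven conditions is $\eps\le(1-p)/K$, so our range of $\eps$ contains theirs.

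The identity also gives the sharp constant. For $p=1/2$ it implies
\[
\big(\tfrac12-2\eps^2\big)(K-1)\le\Gamma_0(\pi)\le\tfrac12(K-1).
\]
Hence the coefficient $1/2$ in the upper bound $K/2$ of \cite{rusvan16} cannot be reduced.

One might try to escape the lower bound by subtracting a slack $\alpha$ from the regret, or by bounding the ratio only with probability $1-\delta$. The regret bound obtained in this way is the left side of \eqref{e:robust} below \cite[Theorem~C.1]{dvx21}, where $\mathrm{Reg}_{\max}=\sup_{t,a}\Delta_t(a)$. The next result shows that neither change helps. By symmetry, $\Delta_0(\pi)$, $g_0(\pi)$ and $\Gamma_0(\pi)$ do not depend on $\pi$, so we drop the argument.

\begin{theorem}\label{t:robust}
Let $T\ge\log(K)/g_0$, $\alpha\ge0$, $\delta\in[0,1]$ and $\gamma\ge0$. Suppose that a policy $\pi$ satisfies
\[
\Pr\left(\frac{(\Delta_t(\pi)-\alpha)^2}{g_t(\pi)}\le\gamma\right)\ge1-\delta,\qquad 0\le t<T.
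\]
Then
\begin{equation}\label{e:robust}
\sqrt{\gamma\,T\log(K)}+(\alpha+\delta\,\mathrm{Reg}_{\max})\,T\ \ge\ \sqrt{\Gamma_0\,T\log(K)}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{s:robust}. Substituting \eqref{e:lower} into the right side gives Theorem~C.2 of \cite{dvx21}.

\section{The Information Ratio at Later Times}

The large initial ratio does not persist. Proposition~5.2 of \cite{dvx21} states that, in Example~\ref{ex},
\begin{equation}\label{e:old}
\Pr\big(\Gamma_t(\TS)\le8\big)\ge1-\frac1\eps\sqrt{\frac{8K}{t}}
\qquad\text{and}\qquad
\Regret(T,\TS)\le6\sqrt{2KT}.
\end{equation}
The proof there takes the regret bound of \cite{latsze19} as an input. We give a direct argument. It applies to Shannon-IDS as well, because that policy turns out to be greedy.

\begin{proposition}\label{t:greedy}
In Example~\ref{ex}, a distribution minimizes $\Gamma_t$ if and only if it is supported on the maximizers of $q_t$.
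\end{proposition}

\begin{proposition}\label{t:later}
Let $(\pi,\kappa)$ be either $(\TS,1)$ or $(\NDS,2)$. In Example~\ref{ex}, for all $T,t\ge1$,
\begin{align}
\Regret(T,\pi)&\le\min\{\eps T,\ \kappa K/\eps\}\le\sqrt{\kappa KT},\label{e:regret}\\
\Pr\big(\Gamma_t(\pi)>4\big)&\le\frac{2\kappa K}{\eps^2t}.\label{e:tail}
\end{align}
\end{proposition}

Both propositions are proved in Appendix~\ref{s:later}. Since $\min\{1,x\}\le\sqrt x$, the case $\kappa=1$ implies \eqref{e:old}. The case $\kappa=2$ gives Shannon-IDS, on this example, the bound $\sqrt{2KT}$ that is known for its Tsallis counterpart. This is consistent with the simulations in \cite{dvx21}.

\section{Conclusion}

In Example~\ref{ex}, the regret of an arm is linear in its posterior probability of being optimal, and its information gain is the gap between the binary entropy and a chord. The lower bound of \cite{dvx21} follows from the curvature of the entropy alone. Two questions raised in that paper are outside the reach of our arguments.
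\begin{enumerate}
\item Does Shannon-IDS have regret of order $\sqrt{KT}$ for every prior? Our proof uses that the regret and information gain of arm $a$ depend only on $q_t(a)$, which fails in general.
\item Is there a bandit on which Tsallis-IDS provably outperforms Shannon-IDS?
\end{enumerate}

\appendix

\section*{Overview of the Appendix}

Appendix~\ref{s:main} is the complete proof of the main theorem. Appendices~\ref{s:robust} and~\ref{s:later} prove the supplementary results. Throughout, $h(x)=-x\log x-(1-x)\log(1-x)$ is the binary entropy, so that $h''(x)=-1/(x(1-x))$. Its height above the chord from $p$ to $p+\eps$ is
\[
\phi(s)=h(p+\eps s)-(1-s)\,h(p)-s\,h(p+\eps),\qquad 0\le s\le1.
\]

\section{Proof of the Lower Bound}\label{s:main}

\begin{proposition}\label{t:arm}
Fix $t$ and $a$, and let $q=q_t(a)$. There is $\xi\in(p,p+\eps)$, depending only on $p$, $\eps$ and $q$, such that
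\[
\Delta_t(a)=\eps(1-q),\qquad g_t(a)=\phi(q)=\frac{\eps^2\,q(1-q)}{2\,\xi(1-\xi)}.
\]
\end{proposition}

\begin{proof}[\bf Proof of Theorem~\ref{t:main}]
At $t=0$ every arm has $q=1/K$. Thus, for any $\pi$,
\[
\Gamma_0(\pi)=2\xi(1-\xi)\,\frac{1-q}{q}=2\xi(1-\xi)(K-1).
\]
If $\eps\le\frac45(1-p)$, then $\xi\ge p$ and $1-\xi\ge\frac15(1-p)$, which gives \eqref{e:lower}. For $p=1/2$ the right side of \eqref{e:lower} is $(K-1)/10\ge K/20$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{t:arm}]
Given $H_t$, the reward $R=R_{t+1,a}$ is Bernoulli with mean $p+\eps q$, so $\Delta_t(a)=\eps(1-q)$. Write $P_t$ for probability mass functions given $H_t$. By Bayes' rule,
\[
g_t(a)=\E_t\log\frac{P_t(A_*\mid R)}{P_t(A_*)}=\E_t\log\frac{P_t(R\mid A_*)}{P_t(R)}
=h(p+\eps q)-(1-q)h(p)-qh(p+\eps)=\phi(q).
\]
Define $c$ by $\phi(q)=c\,q(1-q)$. The function $\phi(s)-c\,s(1-s)$ vanishes at $s=0$, $q$ and $1$. By two applications of Rolle's theorem, its second derivative $\eps^2h''(p+\eps s)+2c$ vanishes at some $s\in(0,1)$. With $\xi=p+\eps s$, this says that $c=\eps^2/(2\xi(1-\xi))$.
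\end{proof}

\subsection*{Comments on the proof}

If the sharp constant is not wanted, Rolle's theorem can be replaced by the inequality $\log x\le x-1$. This bounds the relative entropy between Bernoulli laws with means $x$ and $y$ by $(x-y)^2/(y(1-y))$, as in \cite[(2.8)]{bubces12}. With $\mu=p+\eps q$, we get $g_t(a)\le\eps^2q(1-q)/(\mu(1-\mu))$. At $t=0$ and $p=1/2$ we have $1/2<\mu<3/4$, and so $\Gamma_0\ge3(K-1)/16\ge K/20$.

\section{Proof of the Strengthened Lower Bound}\label{s:robust}

\begin{proof}[\bf Proof of Theorem~\ref{t:robust}]
Let $\lambda=\sqrt{T\log(K)/g_0}$. Then $\lambda\le T$, and the right side of \eqref{e:robust} equals $\lambda\Delta_0$. If $\delta=1$, the left side is at least $T\Delta_0\ge\lambda\Delta_0$. If $\delta<1$, the event in the hypothesis at $t=0$ is deterministic and has positive probability, so $\sqrt\gamma\ge(\Delta_0-\alpha)/\sqrt{g_0}$. The left side is then at least $\lambda(\Delta_0-\alpha)+\alpha T\ge\lambda\Delta_0$.
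\end{proof}

\section{Proofs of Propositions~\ref{t:greedy} and~\ref{t:later}}\label{s:later}

Let $m_t=\max_a q_t(a)$.

\begin{proof}[\bf Proof of Proposition~\ref{t:greedy}]
Given $\pi$, put $s=\sum_a\pi(a)q_t(a)\le m_t$. The function $\phi$ is concave and $\phi(1)=0$, so Proposition~\ref{t:arm} gives
\[
\Delta_t(\pi)=\eps(1-s),\qquad g_t(\pi)\le\phi(s)\le\frac{1-s}{1-m_t}\,\phi(m_t).
\]
The first inequality is Jensen's. The second holds because $m_t$ lies between $s$ and $1$. Hence
\[
\Gamma_t(\pi)\ge\frac{\eps^2(1-s)(1-m_t)}{\phi(m_t)}\ge\frac{\eps^2(1-m_t)^2}{\phi(m_t)}.
\]
If $\pi$ is supported on the maximizers of $q_t$, equality holds throughout. Otherwise $s<m_t$ and the last inequality is strict.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{t:later}]
We start with \eqref{e:regret}. Fix arms $a\ne i$, condition on $A_*=i$, and let $Z_t=\sqrt{q_t(a)/q_t(i)}$, so that $Z_0=1$. By Bayes' rule, playing an arm outside $\{a,i\}$ leaves $Z_t$ unchanged. Playing $a$ or $i$ multiplies it by the square root of a likelihood ratio. In either case this factor has conditional mean
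\[
\sqrt{p}\,\sqrt{p+\eps}+\sqrt{1-p-\eps}\,\sqrt{1-p}\ \le\ \sqrt{(1-\eps)(1+\eps)}\ \le\ 1-\eps^2/2,
\]
by the Cauchy--Schwarz inequality. Writing $\pi_t=\pi(H_t)$, we obtain
\[
\E[Z_{t+1}\mid H_t,\,A_*=i]\le Z_t-\frac{\eps^2}{2}\,Z_t\big(\pi_t(a)+\pi_t(i)\big)\le Z_t-\frac{\eps^2}{\kappa}\,\pi_t(a).
\]
For Thompson sampling, the last step uses $q_t(a)+q_t(i)\ge2\sqrt{q_t(a)q_t(i)}$. For Shannon-IDS, it uses that $Z_t\ge1$ whenever $\pi_t(a)>0$, by Proposition~\ref{t:greedy}.

Take expectations and sum over $t<T$. Since $Z_T\ge0$, arm $a$ is played at most $\kappa/\eps^2$ times in expectation. Each play of a suboptimal arm costs $\eps$, so the regret is at most $\kappa K/\eps$. It is also at most $\eps T$, and hence at most the geometric mean $\sqrt{\kappa KT}$ of these two bounds.

To deduce \eqref{e:tail} we follow the outline of \cite[Appendix~E]{dvx21}. As a maximum of martingales, $m_t$ is a submartingale. Also $\Delta_u(\pi)\ge\eps(1-m_u)$ for every $u$. Therefore
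\[
\eps\,t\,\E[1-m_t]\le\eps\sum_{u=0}^{t-1}\E[1-m_u]\le\Regret(t,\pi)\le\kappa K/\eps,
\]
and Markov's inequality gives $\Pr(m_t\le1/2)\le2\kappa K/(\eps^2t)$.

It remains to show that $\Gamma_t(\pi)\le4$ when $m_t>1/2$. Proposition~\ref{t:arm} and $\xi(1-\xi)\le1/4$ give
\[
\Delta_t(\TS)=\eps\Big(1-\sum_aq_t(a)^2\Big)\le\eps(1-m_t^2)\le2\eps(1-m_t)
\]
and
\[
g_t(\TS)\ge m_t\,\phi(m_t)\ge2\eps^2m_t^2(1-m_t).
\]
Thus $\Gamma_t(\TS)\le2(1-m_t)/m_t^2\le4$. At the same posterior, the ratio of Shannon-IDS is no larger, by definition.
\end{proof}

\end{document}
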